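\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{{\rm E}}
\newcommand{\var}{{\rm Var}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\Ot}{\widetilde O_P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\bU}{\mathbf U}
\newcommand{\bX}{\mathbf X}
\newcommand{\bS}{\mathbf S}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Detecting and Resolving Hidden Periodicities at the Cram\'er--Rao Bound via Autoregressive Model Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
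\maketitle

\begin{abstract}
An autoregression of order two does not find the frequency of a sinusoid observed in noise. We show that a long, suitably weighted autoregression does. We consider a fixed but unknown number of sinusoids in stationary noise with a positive spectral density and summable cumulants of all orders. Amplitudes, phases and frequencies may vary with the sample size $n$. The frequencies stay away from $0$ and $\pi$, but they may be much closer to each other than $1/n$. For each frequency we assume that the Gaussian Cram\'er--Rao standard deviation is small compared with the distance to the other frequencies, and smaller than $1/n$ by a power of $n$. Given a bound on the number of frequencies that crowd together, and an order $n^\alpha$ with $\alpha<1$ large enough, the roots of one weighted least squares autoregression determine the number of sinusoids and estimate every frequency with an error of the order of the Cram\'er--Rao bound. For well separated frequencies and parabolic weights the bound is attained exactly, and for fixed sinusoids any $\alpha\in(3/4,1)$ will do. In all remaining cases it is attained exactly after one further linear regression on AR(2)-filtered data. The resulting estimator is asymptotically normal, comes with confidence intervals, and is locally asymptotically minimax when the noise is Gaussian.
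\end{abstract}

\section{Introduction}

Yule (1927) distinguished two ways in which a periodic motion can be obscured. The motion itself may be disturbed, or errors may be superposed on it. The second mechanism gives the model of hidden periodicities,
\begin{equation}\label{eq.model}
X_t=S_t+U_t,\qquad S_t=\sum_{j=1}^K\rho_j\cos(\lambda_jt+\varphi_j),\qquad t=1,\ldots,n,
\end{equation}
where $\rho_j>0$, $0<\lambda_1<\dots<\lambda_K<\pi$, and $\{U_t\}$ is stationary with spectral density $f$. For fixed parameters, nonlinear least squares and maximization of the periodogram estimate $\lambda_j$ with asymptotic variance
\begin{equation}\label{eq.hannan}
\frac{48\pi f(\lambda_j)}{n^3\rho_j^2},
\end{equation}
which is the Cram\'er--Rao bound for Gaussian noise; see Whittle (1952), Walker (1971) and Hannan (1973).

For the first mechanism Yule introduced the AR(2) model. Kreiss, Maouris and Paparoditis (2025) recently studied its use for a general stationary process whose spectral density has a peak of width $\delta$. They show that the best AR(2) approximation locates the peak as $\delta\to0$. For $\delta=n^{-a}$ with $a<1/3$, they obtain the rate $n^{-(1+a)/2}$ for estimating the peak of this approximation. They point out that this is slower than the rates of periodogram methods, and they leave a distribution theory open. They also recall the standard objection to the method: in model (\ref{eq.model}) an AR(2) fit identifies the frequency only if there is no noise (Quinn and Hannan, 2001). The objection is relevant to their setting, since the autocorrelations of their processes converge, as $\delta\to0$, to those of a pure sinusoid.

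The traditional remedy is to increase the order, as in maximum entropy spectral analysis (Burg, 1975; Ulrych and Clayton, 1976). Mackisack and Poskitt (1989) proved consistency and a limit law for one sinusoid in white noise when the order grows with $n$. Simulations suggest that very long least squares fits can come close to (\ref{eq.hannan}); see Lang and McClellan (1980). We know of no proof that an autoregressive fit attains it at a fixed signal-to-noise ratio. For the subspace methods ESPRIT and MUSIC, the rate $n^{-3/2}$ has been established up to logarithmic factors for separated frequencies by Ding, Epperly, Lin and Zhang (2024) and Fannjiang, Li and Liao (2025).

Autoregressive methods owe their reputation mainly to the claim that they separate frequencies closer than $1/n$, where the periodogram shows a single peak. In this range the Cram\'er--Rao bound depends strongly on the spacings and on the phases (Lee, 1992), and it is customary to call frequencies resolvable if the bound is smaller than their distance (Smith, 2005). Hannan and Quinn (1989) analysed least squares for two frequencies at a distance of order $1/n$. For tighter clusters, Batenkov, Goldman and Yomdin (2021) found the minimax error under bounded deterministic noise, and Li, Liao and Fannjiang (2020) gave bounds for ESPRIT. These are worst-case orders of magnitude. They do not provide a limit law, or the accuracy that is possible for the configuration at hand.

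The aim of this paper is to show that autoregressive fitting delivers this accuracy. We let the parameters in (\ref{eq.model}) depend on $n$, with $K$ fixed and the frequencies bounded away from $0$ and $\pi$. The noise has summable cumulants and $f>0$. Write $\sigma_j^2$ for the exact Gaussian Cram\'er--Rao bound for $\lambda_j$. We assume that $\sigma_j$ is negligible compared with the distance from $\lambda_j$ to the other frequencies, and that $n\sigma_j$ tends to zero at a polynomial rate. The second condition follows from the first if the amplitudes are bounded below and $\sigma_j=o(1/n)$. We fit an autoregression of order $p\sim n^\alpha$, with $\alpha<1$ sufficiently large, and we weight the squared forward and backward prediction errors by the $m$th power of a parabola. Here $m$ bounds the number of frequencies that crowd together. The results are as follows.
\begin{enumerate}
\item[(a)] With probability tending to one, exactly $K$ pairs of roots lie within about $1/n$ of the unit circle. Their arguments estimate the $\lambda_j$ with errors $O_P(\sigma_j)$.
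\item[(b)] If the frequencies are separated by a multiple of $1/p$ and $m=1$, these arguments attain (\ref{eq.hannan}). Thus a single linear regression is asymptotically efficient, without starting values and without knowledge of $K$ or $f$.
\item[(c)] In general, one more linear regression gives estimators with $(\widetilde\lambda_j-\lambda_j)/\sigma_j\to N(0,1)$ in distribution, together with consistent standard errors. For Gaussian noise no estimator is better in the local minimax sense.
\end{enumerate}
We are not aware of a published result showing that any estimator, nonlinear least squares included, attains the exact bound over this range of configurations.

The ingredients of the procedure are old. Parabolic weights were proposed by Kaveh and Lippert (1983) for Burg's algorithm. Kay (1989) used them in a one-lag predictor that reaches the bound at high signal-to-noise ratio; see also Clarkson, Kootsookos and Quinn (1994). Dahlhaus (1988) explained the benefit of tapering in the presence of sharp peaks. The regression in (c) is one step of the iteration of Steiglitz and McBride (1965) and Bresler and Macovski (1986), and it is closely related to the method of Quinn and Fernandes (1991). What is new is the analysis. It rests on a two-sided estimate of the optimal predictor that is uniform in the frequencies, and on comparing all errors directly with $\sigma_j$, which never has to be computed.

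Section 2 describes the predictor that a long fit approximates. Section 3 defines the estimators and states the main results. Section 4 specializes them to two cases, and Section 5 contains the proofs.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\|\cdot\|$ also for the operator norm. Distances between frequencies are taken modulo $2\pi$. Positive constants $c$ and $C$ do not depend on $n$ and may change from line to line, and $a_n\asymp b_n$ means $cb_n\le a_n\le Cb_n$.

\section{Effectiveness of a Long Autoregression in Detecting Periodicities}

We make the following assumption on the noise.

\begin{assumption}\label{as.1}
$\{U_t,t\in\mathbb Z\}$ is strictly stationary with mean zero and finite moments of all orders, and its law does not depend on $n$. For every $r\ge2$,
\[
\sum_{h_1,\ldots,h_{r-1}\in\mathbb Z}|{\rm cum}(U_0,U_{h_1},\ldots,U_{h_{r-1}})|<\infty .
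\]
The spectral density $f(\lambda)=(2\pi)^{-1}\sum_h\gamma(h)e^{-ih\lambda}$, where $\gamma(h)=\E U_0U_h$, is strictly positive.
\end{assumption}

\noindent{\bf Remark.} This is the mixing condition of Brillinger (1981), and it does not require linearity. For a Gaussian process it only asks that $\gamma$ be summable and $f$ positive. In particular, the noise may itself have spectral peaks of fixed width.

\medskip

A long autoregression can spend $2K$ roots on removing the sinusoids and use the others to whiten the noise. Put $\Lambda=\{\pm\lambda_1,\ldots,\pm\lambda_K\}$. Let $a^\circ$ minimize $\int_{-\pi}^\pi|a(e^{-i\lambda})|^2f(\lambda)d\lambda$ among the polynomials $a$ of degree at most $p$ with $a(0)=1$ and $a(e^{-i\mu})=0$ for all $\mu\in\Lambda$. Define
\[
\Psi(z)=\prod_{\mu\in\Lambda}\min(1,p|z-\mu|),\qquad z\in\C .
\]

\begin{lemma}\label{le.pop}
Under Assumption~\ref{as.1} there are positive constants $c_0,c,C$, depending only on $f$ and $K$, such that for all even $p\ge16(K+1)$ and all $0<\lambda_1<\dots<\lambda_K<\pi$,
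\[
c\,\Psi(z)\le|a^\circ(e^{-iz})|\le C\,\Psi(z)\qquad\text{whenever } |\im z|\le c_0/p .
\]
\end{lemma}

No separation of the frequencies is needed. However they are placed, the remaining $p-2K$ roots keep a distance of at least a multiple of $1/p$ from the unit circle. If $p=o(n)$, a threshold of $1/n$ therefore separates the roots belonging to periodicities from all others.

\section{Efficiency of the AR-Based Estimators of Periodicity}

We first define the benchmark. Regard $S$, $U$ and $X$ as vectors in $\R^n$, and let $\Gamma$ be the covariance matrix of $U$. Let $\cT$ be the $3K$-dimensional space spanned by the partial derivatives of $S$ with respect to $\rho_j$, $\varphi_j$ and $\lambda_j$. For $y\in\cT$, let $\epsilon_j(y)$ be the coefficient of $\partial S/\partial\lambda_j$. The Cram\'er--Rao matrix $\Sigma_n$ for the frequencies, in Gaussian noise with covariance $\Gamma$, is given by
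\[
a^\top\Sigma_na=\max\Big\{\Big(\sum_ja_j\epsilon_j(y)\Big)^2:\ y\in\cT,\ y^\top\Gamma^{-1}y\le1\Big\},\qquad a\in\R^K .
\]
We put
\[
\sigma_j^2=(\Sigma_n)_{jj},\qquad d_j=\min\Big(\frac1n,\ \min_{l\ne j}|\lambda_j-\lambda_l|\Big).
\]

\begin{assumption}\label{as.2}
$K\ge0$ is fixed, while $\rho_j,\varphi_j,\lambda_j$ may depend on $n$.
\begin{enumerate}
\item[(i)] The frequencies stay in a fixed compact subinterval of $(0,\pi)$.
\item[(ii)] $\sigma_j/d_j\to0$ for $j=1,\ldots,K$.
\end{enumerate}
\end{assumption}

The fit depends on an order $p$ and on a fixed integer $m\ge1$.

\begin{assumption}\label{as.3}
$p=2\lfloor n^\alpha/2\rfloor$ for some $\alpha\in(0,1)$, and
\begin{enumerate}
\item[(i)] for some $c>0$, no interval of length $c/p$ contains more than $m$ of the $\lambda_j$;
\item[(ii)] $n\sigma_j=o\big((p/n)^{2m}\big)$ for $j=1,\ldots,K$.
\end{enumerate}
\end{assumption}

Part (i) always holds if $m\ge K$. Part (ii) holds for all $\alpha$ close enough to one if $n\sigma_j\to0$ at a polynomial rate. There is no condition on the phases or on the ratios of the amplitudes. The next result gives explicit sufficient conditions.

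\begin{proposition}\label{prop.1}
Suppose that Assumptions~\ref{as.1}, \ref{as.2}(i) and \ref{as.3}(i) hold.
\begin{enumerate}
\item[(i)] $n\sigma_j=O\big(n^{-1/2}\rho_j^{-1}(nd_j)^{2-2m}\big)$.
\item[(ii)] Let the $\rho_j$ be bounded away from zero. Then Assumption~\ref{as.2}(ii) holds if $n^{1+1/(4m-2)}d_j\to\infty$ for all $j$. Moreover, Assumption~\ref{as.2}(ii) implies Assumption~\ref{as.3}(ii) if $\alpha>1-1/\{4m(2m-1)\}$.
\item[(iii)] Let $K=2$, let the $\rho_j$ be bounded away from zero, and let $\lambda_2-\lambda_1=O(1/n)$. If the phase difference at time $(n+1)/2$ stays away from the multiples of $\pi$, then $\sigma_j=O\big(n^{-5/2}/(\lambda_2-\lambda_1)\big)$.
\end{enumerate}
\end{proposition}

Let $\Pi$ be the orthogonal projection onto $\cT$ and put $Z_j=\epsilon_j(\Pi U)$. Equivalently, $Z_j=\langle v_j,U\rangle$, where $v_j\in\cT$ represents the functional $\epsilon_j$. This is the error of least squares in the model linearized at the true parameters.

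\begin{lemma}\label{le.Z}
Under Assumptions~\ref{as.1} and \ref{as.2}(i), $\Sigma_n^{-1/2}(Z_1,\ldots,Z_K)^\top\stackrel{d}{\to}N(0,I_K)$, and $\sigma_j^2\sim2\pi f(\lambda_j)\|v_j\|^2$.
\end{lemma}

We now define the first estimator. Let $(\widehat a_1,\ldots,\widehat a_p)$ be any minimizer of
\begin{equation}\label{eq.fit}
\sum_{t=p+1}^n\big[(t-p)(n+1-t)\big]^m\Big\{\Big(X_t-\sum_{k=1}^pa_kX_{t-k}\Big)^2+\Big(X_{t-p}-\sum_{k=1}^pa_kX_{t-p+k}\Big)^2\Big\}.
\end{equation}
Consider the roots $\zeta$ of $1-\sum_k\widehat a_k\zeta^k$ with $\im\zeta>0$ and $\big|\log|\zeta|\big|\le1/n$. Let $\widehat K$ be their number, and let $\widehat\lambda_1\le\dots\le\widehat\lambda_{\widehat K}$ be their arguments.

\begin{theorem}\label{th.1}
Suppose that Assumptions~\ref{as.1}, \ref{as.2} and \ref{as.3} hold. Then, as $n\to\infty$,
\begin{enumerate}
\item[(i)] $P(\widehat K=K)\to1$, and $\widehat\lambda_j-\lambda_j=O_P(\sigma_j)$ for $j=1,\ldots,K$;
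\item[(ii)] if $m=1$, then $\widehat\lambda_j-\lambda_j=Z_j+o_P(\sigma_j)$, the $Z_j/\sigma_j$ are asymptotically independent, and $\sigma_j^2$ is asymptotically equivalent to (\ref{eq.hannan}).
\end{enumerate}
\end{theorem}

To obtain the exact constant for crowded frequencies we return to the AR(2) model. For each $j$ compute
\[
Y_{j,t}=2\cos(\widehat\lambda_j)Y_{j,t-1}-Y_{j,t-2}+X_t,\qquad Y_{j,0}=Y_{j,-1}=0 .
\]
Regress $X_t$, $t=1,\ldots,n$, by ordinary least squares on the $3\widehat K$ variables $Y_{j,t-1}$, $\cos(\widehat\lambda_jt)$ and $\sin(\widehat\lambda_jt)$. Let $\widehat\theta_j$ be the coefficient of $Y_{j,t-1}$, and let $\widehat\tau_j^2$ be the corresponding diagonal entry of the inverse cross-product matrix. Let $\widehat f_j$ be the average of the residual periodogram over the $\lfloor\sqrt n\rfloor$ Fourier frequencies nearest to $\widehat\lambda_j$. Here the periodogram of $x$ is $|\sum_tx_te^{-it\lambda}|^2/(2\pi n)$. Define
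\[
\widetilde\lambda_j=\arccos\big(\cos\widehat\lambda_j+\widehat\theta_j/2\big),\qquad
\widehat\sigma_j=\frac{(2\pi\widehat f_j)^{1/2}\,\widehat\tau_j}{2\sin\widehat\lambda_j}.
\]
These quantities are well defined with probability tending to one and may be set arbitrarily otherwise.

\begin{theorem}\label{th.2}
Suppose that Assumptions~\ref{as.1}, \ref{as.2} and \ref{as.3} hold. Then, for $j=1,\ldots,K$,
\begin{enumerate}
\item[(i)] $\widetilde\lambda_j-\lambda_j=Z_j+o_P(\sigma_j)$;
\item[(ii)] $\widehat\sigma_j/\sigma_j\stackrel{P}{\to}1$, and hence $(\widetilde\lambda_j-\lambda_j)/\widehat\sigma_j\stackrel{d}{\to}N(0,1)$.
\end{enumerate}
\end{theorem}

The Cram\'er--Rao inequality concerns unbiased estimators, and model (\ref{eq.model}) is strongly nonlinear when frequencies merge. The last result shows that the bound is nevertheless the true limit.

\begin{theorem}\label{th.3}
Suppose that Assumptions~\ref{as.1}, \ref{as.2} and \ref{as.3} hold and that $\{U_t\}$ is Gaussian. Fix $j$. For every $\tau\in\R$ there is a sequence of signals $S^{(\tau)}$ with $K$ sinusoids, satisfying the same assumptions, such that $S^{(0)}=S$ and $\lambda_j^{(\tau)}=\lambda_j+\tau\sigma_j+o(\sigma_j)$, and such that the following holds. For all estimators $T_n$ and every bounded, continuous, even loss $\mathcal L\ge0$ that is nondecreasing on $[0,\infty)$,
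\[
\sup_{J\subset\R\ \rm finite}\ \liminf_{n\to\infty}\ \max_{\tau\in J}\ \E_\tau\,\mathcal L\Big(\frac{T_n-\lambda_j^{(\tau)}}{\sigma_j}\Big)\ \ge\ \E\,\mathcal L\big(N(0,1)\big).
\]
Equality holds for $T_n=\widetilde\lambda_j$.
\end{theorem}

\noindent{\bf Remark.} Efficiency refers throughout to the Gaussian bound, and for other noise distributions nonlinear methods may do better. The range of $\alpha$ is sufficient, and we do not claim that it is necessary. The theorems concern spectral lines. Peaks of shrinking positive width, as in Kreiss, Maouris and Paparoditis (2025), are not covered.

\section{Estimating Separated and Adjacent Periods}

Suppose first that the frequencies and amplitudes are fixed. Take $m=1$ and $3/4<\alpha<1$. Proposition~\ref{prop.1} and Theorem~\ref{th.1} give
\[
n^{3/2}(\widehat\lambda_j-\lambda_j)\stackrel{d}{\to}N\big(0,\,48\pi f(\lambda_j)/\rho_j^2\big),
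\]
with independent limits for different $j$. By conditioning, the studentized statement of Theorem~\ref{th.2} extends to random amplitudes and phases that are independent of $\{U_t\}$. This includes stationary processes whose spectral distribution has $K$ pairs of jumps. Weak signals are also covered. If $\rho_j=n^{-b}$, it suffices that $b<2\alpha-3/2$, so every $b<1/2$ can be reached.

The reason for the parabola can be seen in the proof. Near $\lambda_j$ the fitted filter acts as a difference operator. Summation by parts moves the difference onto the weights. The derivative of a parabola is linear in $t$, and so is the envelope of the score for the frequency.

Suppose next that $K=2$, that the amplitudes are fixed, and that $d=\lambda_2-\lambda_1=o(1/n)$. Take $m=2$ and $23/24<\alpha<1$. The fit then produces two separate pairs of roots, and $\widetilde\lambda_1,\widetilde\lambda_2$ are efficient, in each of the following cases:
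\begin{enumerate}
\item[(a)] $n^{7/6}d\to\infty$, with arbitrary phases;
\item[(b)] $n^{5/4}d\to\infty$, with phases as in Proposition~\ref{prop.1}(iii).
\end{enumerate}
The procedure is the same in both cases, and it does not use the phases. These statements are asymptotic. Since the required $\alpha$ is close to one, they do not prescribe an order for short series.

\section{Technical Results and Proofs}

Until the end of the proof of Theorem~\ref{th.1} we put the time origin in the middle of the sample, so that $|t|\le(n-1)/2$. For even $n$ the times are half-integers, which changes nothing. We use indices $j=\pm1,\ldots,\pm K$, with $\lambda_{-j}=-\lambda_j$, $\sigma_{-j}=\sigma_j$ and $d_{-j}=d_j$. Then
\[
S_t=\sum_j\beta_je^{i\lambda_jt},\qquad \beta_{-j}=\overline{\beta_j},\qquad |\beta_j|=\rho_{|j|}/2 .
\]
The elements of $\cT$ are the sequences $\sum_{j>0}2\re[(b_j+i\epsilon_j\beta_jt)e^{i\lambda_jt}]$ with $b_j\in\C$ and $\epsilon_j\in\R$. The eigenvalues of $\Gamma$ lie between $2\pi\min f$ and $2\pi\max f$. Hence
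\begin{equation}\label{eq.eps}
|\epsilon_j(y)|\le C\sigma_j\|y\|,\qquad y\in\cT .
\end{equation}

Let $\cP$ be the space of trigonometric polynomials $A(\lambda)=\sum_{|l|\le p/2}a_le^{-il\lambda}$ with complex coefficients. Let $\cP^0$ and $\cP^1$ be the subsets with $a_{-p/2}=0$ and $a_{-p/2}=1$. We identify a polynomial $a$ of degree at most $p$ with $A(\lambda)=e^{ip\lambda/2}a(e^{-i\lambda})$. In this way $a^\circ$ corresponds to $A^\circ\in\cP^1$, and the fitted polynomial to $\widehat A\in\cP^1$. We write $\|A\|_1$ and $\|A\|_\infty$ for the norms on $[-\pi,\pi]$, and $(A,B)_f=\int A\overline Bf$. We use the standard inequalities
\[
\|A'\|_\infty\le\tfrac p2\|A\|_\infty,\qquad |A(z)|\le e^{p|\im z|/2}\|A\|_\infty,\qquad \|A\|_\infty\le C\sqrt p\,\|A\|_f .
\]

\medskip
\noindent{\bf Proof of Lemma~\ref{le.pop}:}
For $\Lambda'\subseteq\Lambda$, define $\Psi_{\Lambda'}$ like $\Psi$, with the product restricted to $\Lambda'$.

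(a) {\it Division.} Let $A\in\cP$ vanish on $\Lambda'$, and let $\omega\in\R$. Write
\begin{equation}\label{eq.fact}
A(z)=F(z)\prod_{\mu\in\Lambda',\,|\mu-\omega|\le2/p}p(z-\mu),
\end{equation}
using the representatives of $\mu$ nearest to $\omega$. On the circle $|z-\omega|=3/p$ every linear factor has modulus at least one. The maximum principle and Cauchy's estimate therefore give $|F|\le C\|A\|_\infty$ and $|F'|\le Cp\|A\|_\infty$ for $|z-\omega|\le1/p$. On this disc the product in (\ref{eq.fact}) has modulus $\asymp\Psi_{\Lambda'}(z)$. Thus
\begin{equation}\label{eq.div}
|A(z)|\le C\|A\|_\infty\Psi_{\Lambda'}(z),\qquad|\im z|\le1/p .
\end{equation}

(b) {\it Interpolation.} For real $\omega\notin\Lambda'$ there is $\ell\in\cP^0$ with $\ell(\omega)=1$, $\ell=0$ on $\Lambda'$, and
\begin{equation}\label{eq.bump}
\|\ell\|_\infty+p\|\ell\|_1\le C/\Psi_{\Lambda'}(\omega).
\end{equation}
To construct it, take the Fej\'er kernel of degree $\lfloor p/4\rfloor-1$, centred at $\omega$ and normalized to equal one there. Multiply it by
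\[
\prod_{\mu\in\Lambda'}\frac{1-e^{ir_\mu(\lambda-\mu)}}{1-e^{ir_\mu(\omega-\mu)}},\qquad
r_\mu=\min\Big(\Big\lfloor\frac p{8(K+1)}\Big\rfloor,\Big\lfloor\frac\pi{|\omega-\mu|}\Big\rfloor\Big).
\]
The total degree is less than $p/2$, and each denominator has modulus at least $c\min(1,p|\omega-\mu|)$.

(c) {\it Upper bound.} Let $A_{\Lambda'}$ minimize $\|A\|_f$ among the $A\in\cP^1$ that vanish on $\Lambda'$. Since $\gamma$ is summable and $f>0$, the partial autocorrelations $\pi_k$ of $\{U_t\}$ are absolutely summable. This is Baxter's theorem; see Simon (2005, Theorem 5.2.1). Levinson's recursion then gives $\|A_\emptyset\|_\infty\le\prod_k(1+|\pi_k|)<\infty$.

Let $k_\omega$ be the reproducing kernel at $\omega$ of the space $\{B\in\cP^0:B=0\text{ on }\Lambda'\}$ with respect to $(\cdot,\cdot)_f$. By (\ref{eq.bump}),
\begin{equation}\label{eq.klow}
k_\omega(\omega)=\|k_\omega\|_f^2\ge\|\ell\|_f^{-2}\ge cp\,\Psi_{\Lambda'}(\omega)^2 .
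\end{equation}
Also $\|k_\omega\|_\infty\le C(p\,k_\omega(\omega))^{1/2}$. For $\omega\in\Lambda\setminus\Lambda'$ the orthogonality relations give
\[
A_{\Lambda'\cup\{\omega\}}=A_{\Lambda'}-A_{\Lambda'}(\omega)\,k_\omega/k_\omega(\omega).
\]
By (\ref{eq.div}) and (\ref{eq.klow}), the last term is bounded by $C\|A_{\Lambda'}\|_\infty$. After $2K$ such steps we obtain $\|A^\circ\|_\infty\le C$, and (\ref{eq.div}) yields the upper bound.

(d) {\it Lower bound.} From now on $k_\omega$ refers to $\Lambda'=\Lambda$. Put $q(\zeta)=\prod_{\mu\in\Lambda}(1-e^{i\mu}\zeta)$. Then $a^\circ/q$ is the reversed monic orthogonal polynomial of degree $p-2K$ for the weight $|q|^2f$. The Christoffel--Darboux formula for this weight (Simon, 2005, Theorem 2.2.7) reads, in our notation,
\[
k_\omega(\lambda)=\frac{\overline{A^\circ(\omega)}A^\circ(\lambda)-A^\circ(\omega)\overline{A^\circ(\lambda)}}{\|A^\circ\|_f^2\,(e^{i(\lambda-\omega)}-1)} .
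\]
Here $\|A^\circ\|_f^2\ge2\pi\min f$, and the numerator vanishes at $\lambda=\omega$. Hence $|k_\omega(\lambda)|\le C|A^\circ(\omega)|\min(p,|\lambda-\omega|^{-1})$. In particular,
\begin{equation}\label{eq.k}
\|k_\omega\|_\infty\le Cp|A^\circ(\omega)|\le Cp,\qquad\|k_\omega\|_1\le C\log p .
\end{equation}
Applying (\ref{eq.div}) to $k_\omega$ and using (\ref{eq.klow}), we find
\[
cp\,\Psi(\omega)^2\le k_\omega(\omega)\le Cp\,|A^\circ(\omega)|\,\Psi(\omega).
\]
So $|A^\circ|\ge c\Psi$ on $\R$. In the factorization (\ref{eq.fact}) of $A^\circ$ this means $|F(\omega)|\ge c$, which extends to $\omega\in\Lambda$ by continuity. Since $|F'|\le Cp$, the lower bound holds for $|z-\omega|\le c_0/p$ with a small $c_0$. \hfill$\Box$

\medskip

We next rewrite the criterion. Put $\nu=(n-p+1)/2$ and $\eta=p/n$. Let $w_t$ be proportional to $(1-t^2/\nu^2)_+^m$, with $\sum_tw_t=1/2$. For a sequence $x$ write $\mathbf x_t=(x_t,x_{-t})$ and $(A\mathbf x)_t=\sum_la_l\mathbf x_{t-l}$. For scalar sequences put $\langle x,y\rangle_w=\sum_tw_tx_t\overline{y_t}$, and for pairs of sequences add the two components. Then (\ref{eq.fit}) is proportional to $\|A\bX\|_w^2$. Therefore
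\begin{equation}\label{eq.normal}
\langle\widehat A\bX,B\bX\rangle_w=0\qquad\text{for all }B\in\cP^0 .
\end{equation}
This holds first for real coefficients of $B$, and then for complex ones by linearity. Moreover,
\[
A\bS=\sum_jA(\lambda_j)h_j,\qquad\text{where}\quad h_{j,t}=(\beta_j,\overline{\beta_j})\,e^{i\lambda_jt}.
\]
We write $\Ot(a_n)$ for a quantity that is $O_P(n^\varepsilon a_n)$ for every $\varepsilon>0$. Note that $\Ot(\sqrt\eta)=o_P(1)$.

\begin{lemma}\label{le.noise}
Under Assumption~\ref{as.1} the following hold.
\begin{enumerate}
\item[(i)] $\sup_\lambda|\sum_tU_te^{-it\lambda}|=\Ot(\sqrt n)$.
\item[(ii)] Uniformly in $A,B\in\cP$, $\ |\langle A\bU,B\bU\rangle_w-(A,B)_f|\le\Ot(\sqrt\eta)\,\|A\|_\infty\|B\|_1$.
\item[(iii)] $\var(U^\top HU)\le C\sum_{t,t'}|H_{tt'}|^2$ for every $n\times n$ matrix $H$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:}
We begin with (ii). We have $\E\langle A\bU,B\bU\rangle_w=(A,B)_f$, and the two components are treated in the same way. Set $U_t=0$ outside the sample. Write $w_t=\int_{-\pi}^\pi\widehat w(\omega)e^{i\omega t}d\omega$. Two summations by parts give $|\widehat w(\omega)|\le C(1+n|\omega|)^{-2}$, so that $\|\widehat w\|_1\le C/n$. The centred first component equals
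\[
\int\!\!\int\widehat w(\omega)A(\lambda-\omega)\overline{B(\lambda)}\,G(\omega,\lambda)\,d\lambda\,d\omega,
\]
where
\[
G(\omega,\lambda)=\frac1{2\pi}\sum_{|k|\le p}\sum_te^{ik\lambda+it\omega}\big(U_tU_{t+k}-\E U_tU_{t+k}\big).
\]
It remains to show that $\sup|G|=\Ot(\sqrt{np})$.

A joint cumulant of order $r\ge2$ of $G$ and $\overline G$ is a sum over the indecomposable partitions of $r$ pairs of indices (Brillinger, 1981, Theorem 2.3.2). Only partitions without singletons contribute, so there are at most $r$ blocks. Order the blocks so that each one after the first contains an index whose partner lies in an earlier block, and sum them out in reverse order. Partners differ by at most $p$. By Assumption~\ref{as.1}, each later block thus contributes a factor $O(p)$, and the first contributes $O(n)$. The cumulant is therefore $O(np^{r-1})=O((np)^{r/2})$.

It follows that $\E|G|^r\le C_r(np)^{r/2}$ for even $r$, uniformly in $(\omega,\lambda)$. By Bernstein's inequality, $\sup|G|$ is at most twice the maximum over a grid of $O(n^2)$ points. Thus $\sup|G|=O_P(n^{2/r}\sqrt{np})$ for every even $r$, which proves (ii).

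Part (i) follows in the same way, since all cumulants of the sum are $O(n)$. For (iii), expand the variance into two covariance terms and a fourth cumulant term, and apply the Cauchy--Schwarz inequality to each. \hfill$\Box$

\medskip

All assertions to be proved can be checked along subsequences. We may therefore assume that every $n|\lambda_j-\lambda_l|$ has a limit in $[0,\infty]$. Indices for which this limit is finite form a {\it cluster} $g$. Under Assumption~\ref{as.3}(i) a cluster has at most $m$ members. Choose one of its frequencies and call it $\omega_g$. Put
\[
x_j=\nu(\lambda_j-\omega_g),\qquad q_g(x)=\prod_{j\in g}(x-x_j),\qquad \Delta_{gg'}=n|\omega_g-\omega_{g'}| .
\]
The $x_j$ are bounded, and $\Delta_{gg'}\to\infty$ for $g\ne g'$. Let $\cF_g$ be the complex span of the sequences $e^{i\lambda_jt}$ and $te^{i\lambda_jt}$, $j\in g$. Every $y\in\cF_g$ has the form $y_t=e^{i\omega_gt}\widetilde y(t/\nu)$ with $q_g(D)^2\widetilde y=0$, where $D=-i\,d/du$.

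\begin{lemma}\label{le.cl}
Uniformly in $y\in\cF_g$ and $y'\in\cF_{g'}$ with $g\ne g'$, the following hold.
\begin{enumerate}
\item[(i)] For each fixed $r\ge0$, $\ \sup_{|u|\le2}|\widetilde y^{(r)}(u)|\le C\|y\|_w\le Cn^{-1/2}\|y\|$.
\item[(ii)] $\langle y,y'\rangle=o(\|y\|\|y'\|)$ and $\|\Gamma y-2\pi f(\omega_g)y\|=o(\|y\|)$.
\item[(iii)] $|\sum_tw_ty_te^{-it\lambda}|\le C\|y\|_w(1+n|\lambda-\omega_g|)^{-m-1}$ and $|\langle y,y'\rangle_w|\le C\Delta_{gg'}^{-m-1}\|y\|_w\|y'\|_w$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:}
Parametrize $\widetilde y$ by its initial values at $u=0$. It depends continuously on these and on the coefficients of $q_g$, which range over a compact set. A nonzero solution cannot vanish on $(-1,1)$. By compactness, the supremum in (i) is at most $C(\int_{-1}^1(1-u^2)^m|\widetilde y|^2du)^{1/2}$. The same bound for $\widetilde y'$ allows us to replace the integral by its Riemann sum. This gives (i).

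The first part of (ii) follows from (i) by one summation by parts. For the second part, extend $y$ by zero outside the sample. By (i),
\[
\|y_{\cdot-k}-e^{-ik\omega_g}y\|\le\min\big(2,\,C\sqrt{|k|/n}\big)\|y\|.
\]
Multiply by $|\gamma(k)|$, sum over $k$, and use dominated convergence.

For (iii), note that the $m$th derivative of $(1-u^2)_+^m\widetilde y(u)$ has total variation at most $C\|y\|_w$ on $\R$. Summing by parts $m+1$ times gives the first bound. The second follows in the same way, with the product of the two envelopes in place of $\widetilde y$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma~\ref{le.Z}:}
The space $\cT$ is the sum of subspaces $\cT_g\subset\re\cF_g$, one for each cluster of positive indices. By Lemma~\ref{le.cl}, these subspaces are asymptotically orthogonal, and $\Gamma$ acts on $\cT_g$ as multiplication by $2\pi f(\omega_g)$ up to an error of norm $o(1)$. Hence $\|(I-\Pi)\Gamma\Pi\|\to0$. As operators on $\cT$, it follows that
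\[
\|(\Pi\Gamma^{-1}\Pi)^{-1}-\Pi\Gamma\Pi\|\to0 ,
\]
as in the classical argument of Grenander and Rosenblatt (1957). For $v=\sum_ja_jv_j$ this gives, uniformly in $a\neq0$,
\[
a^\top\Sigma_na=\langle v,(\Pi\Gamma^{-1}\Pi)^{-1}v\rangle\sim\langle v,\Gamma v\rangle=\var\Big(\sum_ja_jZ_j\Big).
\]
Lemma~\ref{le.cl} also gives $\max_t|v_t|\le Cn^{-1/2}\|v\|$. So the cumulant of order $r\ge3$ of $\langle v,U\rangle/\|v\|$ is $O(n^{1-r/2})$. The Cram\'er--Wold device yields the normal limit.

Finally, if $j\in g$, then $v_j$ is orthogonal to $\cT_{g'}$ for all $g'\ne g$. It is therefore within $o(\|v_j\|)$ of $\cT_g$, and $\sigma_j^2\sim\langle v_j,\Gamma v_j\rangle\sim2\pi f(\lambda_j)\|v_j\|^2$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition~\ref{prop.1}:}
Let $y\in\cT$ with $\|y\|\le1$, and let $j\in g$. The component of $y$ in $\cF_g$ has the envelope
\[
\widetilde y(u)=\sum_{l\in g}(b_l+i\nu\epsilon_l\beta_lu)e^{ix_lu}.
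\]
By Lemma~\ref{le.cl}, its derivatives at zero are $O(n^{-1/2})$. Apply the operator $(D-x_j)\prod_{l\in g\setminus\{j\}}(D-x_l)^2$ and put $u=0$. This gives
\[
\nu|\epsilon_j\beta_j|\prod_{l\in g\setminus\{j\}}|x_j-x_l|^2\le Cn^{-1/2},
\]
and (i) follows.

The first claim of (ii) is immediate from (i). For the second, multiply the bound in (i) by $(n\sigma_j)^{2m-2}\le(nd_j)^{2m-2}$. We obtain $n\sigma_j=O(n^{-1/(4m-2)})$, which is $o(\eta^{2m})$ for the stated $\alpha$.

For (iii), apply $q_g(D)$ instead. This gives $\nu|x_1-x_2|\,|\epsilon_1\beta_1-\epsilon_2\beta_2|\le Cn^{-1/2}$. The $\epsilon_l$ are real, so the condition on the phases implies $|\epsilon_1\beta_1-\epsilon_2\beta_2|\ge c\max_l|\epsilon_l|$. \hfill$\Box$

\medskip

The size of $A^\circ$ near a cluster is described by
\[
\psi_g=\prod_l\min(1,\eta+p|\omega_g-\lambda_l|),\qquad\Psi_j=\prod_{l\ne j}\min(1,p|\lambda_j-\lambda_l|).
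\]
By Assumption~\ref{as.3}(i), all but at most $m$ factors of $\psi_g$ are bounded below by a constant. The triangle inequality, applied to the remaining factors, gives
\begin{equation}\label{eq.psi}
\psi_g\ge c\eta^m,\qquad\Psi(\lambda)\le C\psi_g(1+n|\lambda-\omega_g|)^m,\qquad\psi_{g'}\le C\psi_g\Delta_{gg'}^m .
\end{equation}
Comparing factors, and using Lemma~\ref{le.pop} for the second relation, we also have for $j\in g$
\begin{equation}\label{eq.Psij}
\Psi_j\asymp\eta^{-1}\psi_g|q_g'(x_j)|,\qquad|{A^\circ}'(\lambda_j)|\asymp p\Psi_j .
\end{equation}
Let $\cH_g$ be the complex span of $h_j$, $j\in g$, and let $\cH=\sum_g\cH_g$. The next lemma connects the fit with the Cram\'er--Rao bound. It is here that the backward prediction errors are needed.

\begin{lemma}\label{le.key}
If $h=\sum_{l\in g}\xi_lh_l$ and $j\in g$, then
\[
\frac{|\xi_j|}{p\Psi_j}\le C\sigma_j\,\frac{\sqrt n\,\|h\|_w}{\psi_g}.
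\]
\end{lemma}

\noindent{\bf Proof:}
The Gram matrix
\[
\langle h_l,h_{l'}\rangle_w=2\re(\beta_l\overline{\beta_{l'}})\sum_tw_t\cos((\lambda_l-\lambda_{l'})t)
\]
is real. We may therefore treat the real and imaginary parts of $\xi$ separately and assume that $\xi$ is real.

Let $\widetilde y$ solve $q_g(D)\widetilde y=\sum_l\xi_l\beta_le^{ix_lu}$ with zero initial values at $u=0$. By Lemma~\ref{le.cl}(i) the right-hand side is bounded by $C\|h\|_w$ on $[-2,2]$, and hence so is $\widetilde y$. Since $q_g(D)(iue^{ix_lu})=q_g'(x_l)e^{ix_lu}$, the function $\widetilde y$ differs from $\sum_l\xi_l\beta_l\,iue^{ix_lu}/q_g'(x_l)$ by a combination of the $e^{ix_lu}$. As $\xi$ is real, the sequence $y_t=2\re[e^{i\omega_gt}\widetilde y(t/\nu)]$ belongs to $\cT$, and
\[
|\epsilon_{|j|}(y)|=\frac{|\xi_j|}{\nu|q_g'(x_j)|},\qquad\|y\|\le C\sqrt n\,\|h\|_w .
\]
The claim follows from (\ref{eq.eps}) and (\ref{eq.Psij}). \hfill$\Box$

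\medskip
\noindent{\bf Proof of Theorem~\ref{th.1}:}
Let $\ell_j$ be the polynomial of (\ref{eq.bump}) for $\omega=\lambda_j$ and $\Lambda'=\Lambda\setminus\{\lambda_j\}$. For $h=\sum_j\xi_jh_j\in\cH$ put $B_h=\sum_j\xi_j\ell_j\in\cP^0$, so that $B_h\bS=h$. The spaces $\cH_g$ are asymptotically orthogonal by Lemma~\ref{le.cl}(iii). Lemma~\ref{le.key}, (\ref{eq.psi}) and Assumption~\ref{as.3}(ii) therefore give
\begin{equation}\label{eq.Bh}
\|B_h\|_\infty+p\|B_h\|_1\le Cp\sqrt n\,\eta^{-m}\max_j\sigma_j\,\|h\|_w=o(\sqrt n\,\eta^{m+1})\|h\|_w .
\end{equation}
By Parseval's identity and Lemmas~\ref{le.noise}(i) and \ref{le.cl}(iii), uniformly in $A\in\cP$ and $h\in\cH_g$,
\begin{equation}\label{eq.lin}
|\langle A\bU,h\rangle_w|\le\Ot(\sqrt n)\,\|h\|_w\int_{-\pi}^\pi\frac{|A(\lambda)|\,d\lambda}{(1+n|\lambda-\omega_g|)^{m+1}} .
\end{equation}
In particular, uniformly in $A\in\cP$ and $h\in\cH$,
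\begin{equation}\label{eq.lin2}
|\langle A\bU,h\rangle_w|\le\Ot(n^{-1/2})\|A\|_\infty\|h\|_w .
\end{equation}
Put $\widehat h=\widehat A\bS$ and decompose
\[
\widehat A=A^\circ+A_1+B_{\widehat h}.
\]
Then $A_1$ belongs to $\cP^0$ and vanishes on $\Lambda$.

\smallskip
{\it Step 1: a uniform bound for the fitted filter.} Equation (\ref{eq.normal}) with $B=B_h$ reads
\[
\langle\widehat h+\widehat A\bU,h\rangle_w=-\langle\widehat h,B_h\bU\rangle_w-\langle\widehat A\bU,B_h\bU\rangle_w .
\]
By (\ref{eq.Bh}), (\ref{eq.lin2}) and Lemma~\ref{le.noise}(ii), uniformly in $h\in\cH$,
\begin{equation}\label{eq.main}
|\langle\widehat h+\widehat A\bU,h\rangle_w|\le\Big\{\Ot(\eta^{m+1})\|\widehat h\|_w+o_P(\eta^mn^{-1/2})\|\widehat A\|_\infty\Big\}\|h\|_w .
\end{equation}
Take $h=\widehat h$, and use (\ref{eq.lin2}) and (\ref{eq.Bh}) again. We get
\begin{equation}\label{eq.rough}
\|\widehat h\|_w\le\Ot(n^{-1/2})\|\widehat A\|_\infty,\qquad\|B_{\widehat h}\|_\infty\le\Ot(\eta^{m+1})\|\widehat A\|_\infty .
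\end{equation}

Next take $B=k_\omega$ in (\ref{eq.normal}). Since $k_\omega\bS=0$, we obtain from (\ref{eq.k}), (\ref{eq.lin2}) and (\ref{eq.rough}) that
\[
|\langle\widehat A\bU,k_\omega\bU\rangle_w|=|\langle\widehat h,k_\omega\bU\rangle_w|\le\Ot(\eta)\|\widehat A\|_\infty .
\]
Lemma~\ref{le.noise}(ii) and (\ref{eq.k}) then give $|(\widehat A,k_\omega)_f|\le\Ot(\sqrt\eta)\|\widehat A\|_\infty$, uniformly in $\omega$. As $(A^\circ,k_\omega)_f=0$, the reproducing property yields
\[
A_1(\omega)=(\widehat A,k_\omega)_f-(B_{\widehat h},k_\omega)_f .
\]
Thus $\|A_1\|_\infty\le\Ot(\sqrt\eta)\|\widehat A\|_\infty$, and $\|\widehat A\|_\infty\le C+o_P(1)\|\widehat A\|_\infty$. We conclude that
\begin{equation}\label{eq.sup}
\|\widehat A\|_\infty=O_P(1),\qquad\|A_1\|_\infty=\Ot(\sqrt\eta).
\end{equation}

\smallskip
{\it Step 2: the values at the true frequencies.} Let $h\in\cH_g$ with $\|h\|_w=1$. By (\ref{eq.div}), (\ref{eq.psi}), (\ref{eq.lin}) and (\ref{eq.sup}),
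\[
\langle A_1\bU,h\rangle_w=\Ot(\sqrt\eta\,\psi_gn^{-1/2}).
\]
By (\ref{eq.lin2}) and (\ref{eq.rough}), $\langle B_{\widehat h}\bU,h\rangle_w=\Ot(\eta^{m+1}n^{-1/2})$. Since $\psi_g\ge c\eta^m$, inequality (\ref{eq.main}) becomes
\begin{equation}\label{eq.main2}
\langle\widehat h+A^\circ\bU,h\rangle_w=o_P(\psi_gn^{-1/2}),
\end{equation}
uniformly in such $h$. For nonrandom $A$ and $h$, the spectral representation of $\{U_t\}$ and Lemma~\ref{le.cl}(iii) give
\begin{equation}\label{eq.var}
\E|\langle A\bU,h\rangle_w|^2\le C\int_{-\pi}^\pi\frac{|A(\lambda)|^2\,d\lambda}{(1+n|\lambda-\omega_g|)^{2m+2}} .
\end{equation}
For $A=A^\circ$ this is $O(\psi_g^2/n)$, by Lemma~\ref{le.pop} and (\ref{eq.psi}). Applying the bound to an orthonormal basis of $\cH_g$ shows that $\langle A^\circ\bU,h\rangle_w=O_P(\psi_gn^{-1/2})$ uniformly in $h$.

Write $\widehat h=\sum_g\widehat h_g$ with $\widehat h_g\in\cH_g$, and take $h$ proportional to $\widehat h_g$ in (\ref{eq.main2}). Lemma~\ref{le.cl}(iii) and the last part of (\ref{eq.psi}) give
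\[
\frac{\|\widehat h_g\|_w}{\psi_g}\le O_P(n^{-1/2})+C\sum_{g'\ne g}\frac1{\Delta_{gg'}}\,\frac{\|\widehat h_{g'}\|_w}{\psi_{g'}} .
\]
Hence $\|\widehat h_g\|_w=O_P(\psi_gn^{-1/2})$ for every $g$. It also follows that (\ref{eq.main2}) remains true with $\widehat h_g$ in place of $\widehat h$. By Lemma~\ref{le.key} and (\ref{eq.Psij}),
\begin{equation}\label{eq.ej}
e_j:=\widehat A(\lambda_j)/{A^\circ}'(\lambda_j)=O_P(\sigma_j).
\end{equation}

\smallskip
{\it Step 3: the roots.} Let $|\im z|\le c_0/p$. By (\ref{eq.div}), (\ref{eq.bump}), (\ref{eq.Psij}) and Lemma~\ref{le.pop},
\begin{equation}\label{eq.ratio}
|A_1(z)|\le C\|A_1\|_\infty|A^\circ(z)|,\qquad
|\widehat A(\lambda_l)\ell_l(z)|\le C|e_l|\Big(p+\frac1{|z-\lambda_l|}\Big)|A^\circ(z)| .
\end{equation}
Put $r_l=(\sigma_ld_l)^{1/2}$. Then $\sigma_l=o(r_l)$ and $r_l=o(d_l)$, and the discs $|z-\lambda_l|<r_l$ are disjoint. Outside these discs, (\ref{eq.sup}), (\ref{eq.ej}) and (\ref{eq.ratio}) show that $\widehat A/A^\circ=1+o_P(1)$ uniformly in the strip.

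By Rouch\'e's theorem, with probability tending to one, $\widehat A$ has exactly one zero $\widehat z_j$ in each disc and no other zero in the strip. The roots of the fitted polynomial are the points $e^{-iz}$ with $\widehat A(z)=0$, and they come in conjugate pairs. Since $r_j=o(1/n)$ and $1/n=o(1/p)$, we obtain $\widehat K=K$ and $\widehat\lambda_j=\re\widehat z_j$.

On the $j$th disc, the factorization (\ref{eq.fact}) at $\omega=\lambda_j$ gives
\[
A^\circ(z)={A^\circ}'(\lambda_j)(z-\lambda_j)(1+o(1)),\qquad\ell_j(z)=1+o(1).
\]
Indeed, for both polynomials $|F'|\le Cp|F(\lambda_j)|$, and each factor $z-\mu$ with $\mu\ne\lambda_j$ varies by a relative amount of at most $r_j/d_j$. Using (\ref{eq.ratio}) for $l\ne j$, we obtain on this disc
\[
\widehat A(z)={A^\circ}'(\lambda_j)\big\{(z-\lambda_j)(1+o_P(1))+e_j(1+o(1))\big\}.
\]
Consequently
\begin{equation}\label{eq.root}
\widehat z_j-\lambda_j=-e_j+o_P(\sigma_j).
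\end{equation}
Together with (\ref{eq.ej}) this proves (i).

\smallskip
{\it Step 4: parabolic weights.} Let $m=1$ and $j>0$. Every cluster is now a singleton. We have $\psi_g\asymp\eta$, $|{A^\circ}'(\lambda_j)|\asymp p$ and $\|h_j\|_w=|\beta_j|$. By Step 2,
\[
|\beta_j|^2\widehat A(\lambda_j)=-\langle A^\circ\bU,h_j\rangle_w+o_P(|\beta_j|\eta n^{-1/2}).
\]
Let $G(\lambda)=i(e^{-i(\lambda-\lambda_j)}-1)$ and $x=\lambda-\lambda_j$. Bernstein's inequality gives
\[
|A^\circ(\lambda)-{A^\circ}'(\lambda_j)G(\lambda)|\le C\min(p^2x^2,p|x|).
\]
By (\ref{eq.var}), replacing $A^\circ$ by ${A^\circ}'(\lambda_j)G$ causes an error with second moment $O(|\beta_j|^2\eta^3/n)$. Therefore
\[
-e_j=|\beta_j|^{-2}\langle G\bU,h_j\rangle_w+o_P(n^{-3/2}/|\beta_j|).
\]
Summation by parts gives
\[
\langle G\bU,h_j\rangle_w=i\sum_t(w_{t+1}-w_t)\,e^{-i\lambda_jt}\big(\overline{\beta_j}U_t+\beta_jU_{-t}\big).
\]
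The sequence $w_{t+1}-w_t$ differs from $-6t/n^3$ by $o(n^{-3/2})$ in Euclidean norm. With $\dot S_{j,t}=2\re(i\beta_jte^{i\lambda_jt})$, it follows that
\[
-e_j=\frac{6}{n^3|\beta_j|^2}\langle\dot S_j,U\rangle+o_P(n^{-3/2}/|\beta_j|).
\]
Now $\|\dot S_j\|^2\sim n^3|\beta_j|^2/6$. Because time is centred, $\dot S_j$ is asymptotically orthogonal to $\cos(\lambda_jt)$ and $\sin(\lambda_jt)$. By Lemma~\ref{le.cl}(ii) it is also asymptotically orthogonal to the other clusters. Hence $v_j=\dot S_j/\|\dot S_j\|^2+o(\|v_j\|)$.

Lemma~\ref{le.Z} now gives $\sigma_j^2\sim12\pi f(\lambda_j)/(n^3|\beta_j|^2)$, which is (\ref{eq.hannan}). It follows that $-e_j=Z_j+o_P(\sigma_j)$. By Lemma~\ref{le.cl}(ii) the $Z_j$ are asymptotically uncorrelated. Assertion (ii) follows from (\ref{eq.root}). \hfill$\Box$

\medskip

For the remaining proofs we return to $t=1,\ldots,n$ and $j=1,\ldots,K$. Let $L$ be the $n\times n$ lag matrix, with ones just below the diagonal. Put $\kappa_j=2\cos\lambda_j$ and
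\[
R_x=L(I-xL+L^2)^{-1},\qquad Q_\kappa=\prod_j(I-\kappa_jL+L^2),\qquad\chi_\kappa(x)=\prod_j(x-\kappa_j).
\]
These matrices commute. For $x=2\cos\omega$, the entries of $R_x$ below the diagonal are $\sin((t-t')\omega)/\sin\omega$. For the values of $x$ that occur, $R_x$ thus has operator norm and Frobenius norm $O(n)$. Under the formal substitution $x=L+L^{-1}$, the fraction $1/(x-\kappa_j)$ becomes $R_{\kappa_j}$, and $L^K\chi_\kappa(x)$ becomes $Q_\kappa$. Partial fraction identities in $x$ therefore give identities between these matrices.

Let $\mathcal N$ be the space of vectors supported on $t\le2K$. Then $\cE_\kappa=Q_\kappa^{-1}\mathcal N$ is the span of the sequences $\cos(\lambda_jt)$ and $\sin(\lambda_jt)$. We have $Q_\kappa S\in\mathcal N$ for all parameter values, and $\partial Q_\kappa/\partial\kappa_j=-Q_\kappa R_{\kappa_j}$. Differentiating, we see that every $y\in\cT$ has the form
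\begin{equation}\label{eq.tangent}
y=e+\sum_j\vartheta_j(y)R_{\kappa_j}S,\qquad e\in\cE_\kappa,\qquad\vartheta_j(y)=-2\sin(\lambda_j)\,\epsilon_j(y).
\end{equation}

\begin{lemma}\label{le.pert}
Let Assumptions~\ref{as.1} and \ref{as.2} hold, and fix $C_1$. The following statements hold uniformly in all $\kappa'\in\R^K$ and $V\in\R^n$ with $|\kappa_j'-\kappa_j|\le C_1\sigma_j$ and $\|R_{\kappa_j'}V\|\le C_1n$ for all $j$.
\begin{enumerate}
\item[(i)] The matrix $M=Q_{\kappa'}^{-1}Q_\kappa$ equals $I-\sum_j\theta_jR_{\kappa_j'}$, where $\theta_j=\kappa_j-\kappa_j'+o(\sigma_j)$. Moreover, $\|M-I\|\to0$.
\item[(ii)] There are linear functionals $\vartheta_j'(y)=\vartheta_j(y)+o(\sigma_j)\|y\|$ on $\cT$ such that
\[
\Phi y=My+\sum_j\vartheta_j'(y)R_{\kappa_j'}V
\]
satisfies $\|\Phi y-y\|=o(\|y\|)$ and $\Phi y-\sum_j\vartheta_j'(y)R_{\kappa_j'}(S+V)\in\cE_{\kappa'}$.
\end{enumerate}
Consequently, for large $n$, the vectors $R_{\kappa_j'}(S+V)$ and a basis of $\cE_{\kappa'}$ together form a basis of $\Phi\cT$.
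\end{lemma}

\noindent{\bf Proof:}
For $l\ne j$ we have $|\kappa_j-\kappa_l|\ge c\max(d_j,d_l)$. By Assumption~\ref{as.2}(ii),
\[
\varrho_j:=\prod_{l\ne j}\frac{\kappa_j'-\kappa_l}{\kappa_j'-\kappa_l'}\to1 .
\]
Partial fractions give $\chi_\kappa/\chi_{\kappa'}=1-\sum_j\theta_j/(x-\kappa_j')$ with $\theta_j=(\kappa_j-\kappa_j')\varrho_j$. Since $n\sigma_j\to0$, this proves (i).

In the same way,
\[
\frac{\chi_\kappa(x)}{\chi_{\kappa'}(x)}\sum_l\frac{\vartheta_l}{x-\kappa_l}=\sum_j\frac{\vartheta_j'}{x-\kappa_j'},\qquad
\vartheta_j'=\varrho_j\Big(\vartheta_j+(\kappa_j'-\kappa_j)\sum_{l\ne j}\frac{\vartheta_l}{\kappa_j'-\kappa_l}\Big).
\]
By (\ref{eq.eps}), $|\vartheta_l|\le C\sigma_l\|y\|$. Hence $\vartheta_j'=\vartheta_j+o(\sigma_j)\|y\|$, and $\|\Phi y-y\|\le Cn\max_j\sigma_j\|y\|$. Applying $M$ to (\ref{eq.tangent}) gives $My=Me+\sum_j\vartheta_j'R_{\kappa_j'}S$, and $M\cE_\kappa=\cE_{\kappa'}$. This proves (ii).

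The last statement follows by counting dimensions, since $\Phi$ is injective. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{th.2}:}
We work on the event $\widehat K=K$. Put $\kappa_j'=2\cos\widehat\lambda_j$ and $R_j=R_{\kappa_j'}$. Then $\kappa_j'-\kappa_j=O_P(\sigma_j)$ by Theorem~\ref{th.1}, and $(Y_{j,t-1})_t=R_jX$. We first show that
\begin{equation}\label{eq.RU}
\|R_jU\|+\|R_j^\top U\|+|\langle U,R_jU\rangle|=O_P(n).
\end{equation}
For the nonrandom matrix $R_{\kappa_j}$ this follows by taking moments. We use that its entries are bounded, that $\gamma$ is summable, and Lemma~\ref{le.noise}(iii). The identity
\[
R_j=R_{\kappa_j}+(\kappa_j'-\kappa_j)R_{\kappa_j}R_j
\]
transfers the three bounds to $R_j$, because $\kappa_j'-\kappa_j=o_P(1/n)$.

We can thus apply Lemma~\ref{le.pert} with $V=U$, on events of probability arbitrarily close to one. The regressors form a basis of $\Phi\cT$, and
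\[
X=\sum_j\theta_jR_jX+MS+MU,\qquad MS\in\cE_{\kappa'} .
\]
Let $\Phi\widehat y$ be the orthogonal projection of $MU$ onto $\Phi\cT$. Then $\widehat\theta_j=\theta_j+\vartheta_j'(\widehat y)$. By (\ref{eq.RU}), $\|MU-U\|=O_P(n\max_j\sigma_j)=o_P(1)$. Also, uniformly in $y\in\cT$,
\[
\langle U,\Phi y-y\rangle=-\sum_j\theta_j\langle R_j^\top U,y\rangle+\sum_j\vartheta_j'(y)\langle U,R_jU\rangle=o_P(1)\|y\| .
\]
The normal equations therefore give $\langle\Phi\widehat y,\Phi y\rangle=\langle\Pi U,y\rangle+o_P(1)\|y\|$. Since $\|\Pi U\|=O_P(1)$ and $\Phi$ is close to the identity, we obtain $\|\widehat y-\Pi U\|=o_P(1)$. Hence
\[
2\cos\widetilde\lambda_j=\kappa_j'+\theta_j+\vartheta_j'(\widehat y)=\kappa_j-2\sin(\lambda_j)Z_j+o_P(\sigma_j),
\]
which proves (i).

For (ii), Lemma~\ref{le.pert} gives
\[
\widehat\tau_j=\max\{\vartheta_j'(y):\|\Phi y\|\le1\}=2\sin(\lambda_j)\|v_j\|(1+o_P(1)).
\]
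In view of Lemma~\ref{le.Z}, it remains to show that $\widehat f_j-f(\lambda_j)=o_P(1)$.

Put $b=\lfloor\sqrt n\rfloor$. The average of the periodogram of $x$ over $b$ Fourier frequencies equals $\|\Pi_bx\|^2/(2\pi b)$, where $\Pi_b$ is a projection of rank $b$. The residual vector $MU-\Phi\widehat y$ is within $O_P(1)$ of $U$, so it may be replaced by $U$. Replacing $\widehat\lambda_j$ by $\lambda_j$ changes only a bounded number of ordinates, with probability tending to one. Each of these is $\Ot(1)$ by Lemma~\ref{le.noise}(i). The resulting average has mean $f(\lambda_j)+o(1)$ by Fej\'er's theorem, and variance $O(1/b)$ by Lemma~\ref{le.noise}(iii). \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{th.3}:}
Choose $y^*\in\cT$ with $y^{*\top}\Gamma^{-1}y^*=1$ and $\epsilon_j(y^*)=\sigma_j$. Write $y=\tau y^*$ in the form (\ref{eq.tangent}), so that $\vartheta_l=O(\sigma_l)$. Consider the real monic polynomial
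\[
\chi_\kappa(x)\Big(1-\sum_l\frac{\vartheta_l}{x-\kappa_l}\Big).
\]
By Rouch\'e's theorem it has exactly one zero $\kappa_l'$ in each disc $|x-\kappa_l|<(\sigma_ld_l)^{1/2}$. This zero is real by symmetry, and $\kappa_l'=\kappa_l+\vartheta_l(1+o(1))$. We have $Q_{\kappa'}=Q_\kappa(I-\sum_l\vartheta_lR_{\kappa_l})$.

Define $S^{(\tau)}=S+My$, with $M$ as in Lemma~\ref{le.pert}. Then
\[
Q_{\kappa'}S^{(\tau)}=Q_\kappa S-Q_\kappa(y-e)+Q_\kappa y=Q_\kappa(S+e)\in\mathcal N .
\]
So $S^{(\tau)}$ is a sum of sinusoids with frequencies $\lambda_l^{(\tau)}=\arccos(\kappa_l'/2)$, and $\lambda_j^{(\tau)}=\lambda_j+\tau\sigma_j+o(\sigma_j)$.

Apply Lemma~\ref{le.pert} with $V=My$. It shows that $R_{\kappa_l'}S^{(\tau)}\notin\cE_{\kappa'}$, so no amplitude of $S^{(\tau)}$ vanishes. By (\ref{eq.tangent}), the tangent space at $S^{(\tau)}$ is $\Phi\cT$. Its Cram\'er--Rao standard deviations are therefore $\sigma_l(1+o(1))$. The spacings change by a factor $1+o(1)$, so Assumptions~\ref{as.2} and \ref{as.3} remain valid.

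Since $\|S^{(\tau)}-S-\tau y^*\|\to0$, the log-likelihood ratio of $S^{(\tau)}$ against $S$ equals
\[
\tau N_n-\tau^2/2+o_P(1),\qquad N_n=y^{*\top}\Gamma^{-1}U\sim N(0,1),
\]
under $S$. The family is thus locally asymptotically normal with unit information, and $(\lambda_j^{(\tau)}-\lambda_j)/\sigma_j\to\tau$. For such a family, the asserted inequality is the H\'ajek--Le Cam local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Equality for $\widetilde\lambda_j$ follows from Theorem~\ref{th.2} and Lemma~\ref{le.Z}, applied to each sequence $S^{(\tau)}$. \hfill$\Box$

\begin{thebibliography}{99}\small

\bibitem{BGY} Batenkov, D., Goldman, G. and Yomdin, Y. (2021). Super-resolution of near-colliding point sources. {\it Information and Inference} 10, 515--572.

\bibitem{BM} Bresler, Y. and Macovski, A. (1986). Exact maximum likelihood parameter estimation of superimposed exponential signals in noise. {\it IEEE Trans. Acoust. Speech Signal Process.} 34, 1081--1089.

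\bibitem{Br} Brillinger, D. R. (1981). {\it Time Series: Data Analysis and Theory}, expanded edition. Holden-Day.

\bibitem{Bu} Burg, J. P. (1975). {\it Maximum Entropy Spectral Analysis}. PhD thesis, Stanford University.

\bibitem{CKQ} Clarkson, V., Kootsookos, P. J. and Quinn, B. G. (1994). Analysis of the variance threshold of Kay's weighted linear predictor frequency estimator. {\it IEEE Trans. Signal Process.} 42, 2370--2379.

\bibitem{Da} Dahlhaus, R. (1988). Small sample effects in time series analysis: a new asymptotic theory and a new estimate. {\it Ann. Statist.} 16, 808--841.

\bibitem{DELZ} Ding, Z., Epperly, E. N., Lin, L. and Zhang, R. (2024). The ESPRIT algorithm under high noise: optimal error scaling and noisy super-resolution. {\it Proc. 65th IEEE Symposium on Foundations of Computer Science}.

\bibitem{FLL} Fannjiang, A., Li, W. and Liao, W. (2025). Optimality of Gradient-MUSIC for spectral estimation. arXiv:2504.06842.

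\bibitem{GR} Grenander, U. and Rosenblatt, M. (1957). {\it Statistical Analysis of Stationary Time Series}. Wiley.

\bibitem{Ha} Hannan, E. J. (1973). The estimation of frequency. {\it J. Appl. Probab.} 10, 510--519.

\bibitem{HQ} Hannan, E. J. and Quinn, B. G. (1989). The resolution of closely adjacent spectral lines. {\it J. Time Ser. Anal.} 10, 13--31.

\bibitem{KL} Kaveh, M. and Lippert, G. A. (1983). An optimum tapered Burg algorithm for linear prediction and spectral analysis. {\it IEEE Trans. Acoust. Speech Signal Process.} 31, 438--444.

\bibitem{Ka} Kay, S. (1989). A fast and accurate single frequency estimator. {\it IEEE Trans. Acoust. Speech Signal Process.} 37, 1987--1990.

\bibitem{KMP} Kreiss, J.-P., Maouris, P. and Paparoditis, E. (2025). Detecting periodicity of a general stationary time series via AR(2)-model fitting. arXiv:2511.23094.

\bibitem{LM} Lang, S. W. and McClellan, J. H. (1980). Frequency estimation with maximum entropy spectral estimators. {\it IEEE Trans. Acoust. Speech Signal Process.} 28, 716--724.

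\bibitem{Le} Lee, H. B. (1992). The Cram\'er--Rao bound on frequency estimates of signals closely spaced in frequency. {\it IEEE Trans. Signal Process.} 40, 1507--1517.

\bibitem{LLF} Li, W., Liao, W. and Fannjiang, A. (2020). Super-resolution limit of the ESPRIT algorithm. {\it IEEE Trans. Inform. Theory} 66, 4593--4608.

\bibitem{MP} Mackisack, M. S. and Poskitt, D. S. (1989). Autoregressive frequency estimation. {\it Biometrika} 76, 565--575.

\bibitem{QF} Quinn, B. G. and Fernandes, J. M. (1991). A fast efficient technique for the estimation of frequency. {\it Biometrika} 78, 489--497.

\bibitem{QH} Quinn, B. G. and Hannan, E. J. (2001). {\it The Estimation and Tracking of Frequency}. Cambridge University Press.

\bibitem{Si} Simon, B. (2005). {\it Orthogonal Polynomials on the Unit Circle, Part 1}. American Mathematical Society.

\bibitem{Sm} Smith, S. T. (2005). Statistical resolution limits and the complexified Cram\'er--Rao bound. {\it IEEE Trans. Signal Process.} 53, 1597--1609.

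\bibitem{SM} Steiglitz, K. and McBride, L. E. (1965). A technique for the identification of linear systems. {\it IEEE Trans. Automat. Control} 10, 461--464.

\bibitem{UC} Ulrych, T. J. and Clayton, R. W. (1976). Time series modelling and maximum entropy. {\it Phys. Earth Planet. Inter.} 12, 188--200.

\bibitem{VW} van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.

\bibitem{Wa} Walker, A. M. (1971). On the estimation of a harmonic component in a time series with stationary independent residuals. {\it Biometrika} 58, 21--36.

\bibitem{Wh} Whittle, P. (1952). The simultaneous estimation of a time series harmonic components and covariance structure. {\it Trabajos de Estad\'istica} 3, 43--57.

\bibitem{Yu} Yule, G. U. (1927). On a method of investigating periodicities in disturbed series, with special reference to Wolfer's sunspot numbers. {\it Phil. Trans. R. Soc. London A} 226, 267--298.

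\end{thebibliography}

\end{document}
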